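\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[boxed,noline,ruled]{algorithm2e}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Superlinear Convergence of a Cumulative Augmented Subspace Scheme\\
for Weak Galerkin Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The augmented subspace scheme of Feng, Guan, Xie and Zhou for weak Galerkin (WG) eigenvalue problems reduces the algebraic error by a factor $CH^2$ per step on convex domains, where $H$ is the coarse mesh size. We analyze the variant that keeps its earlier corrections. It needs more storage but no further linear solves. We assume nested meshes, exact solves, and a fixed separation between the wanted initial Ritz values and the unwanted discrete eigenvalues. The error after $n$ steps is then controlled by the product of the first $n$ approximation widths of the coarse space, instead of a power of the largest one. This gives the reduction $(Cn^{-2/d})^n$, uniformly in both meshes, on every Lipschitz polytope in dimension $d=2,3$ and for every bounded, symmetric, uniformly elliptic coefficient. For convex domains and Lipschitz coefficients the bound is $(C\min\{H^2,n^{-2/d}\})^n$. For the Laplacian on a polygon with $J$ reentrant corners, this bound persists up to a single factor $H^{-J}$. In contrast, when $J\ge2$ the original scheme for the first eigenpair has worst-case order less than two. A matrix example shows that the product estimate is essentially sharp up to a factor four per step.
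\end{abstract}

\section{Introduction}
Computing eigenpairs of an elliptic operator on a fine mesh usually costs much more than solving a boundary value problem on that mesh. Many eigensolvers therefore reduce the first task to a sequence of problems of the second kind. Their efficiency depends on how many linear solves a given accuracy requires.

The multilevel correction and augmented subspace methods \cite{LinXie,XuXieZhang} alternate fine linear solves with a small eigenvalue problem. That problem is posed on a coarse finite element space enriched by the latest solutions. Dang, Wang, Xie and Zhou \cite{Dang} proved that, for conforming elements, one step reduces the error by a factor of order $\eta_1^2$. Here $\eta_1$ is the Aubin--Nitsche constant of the coarse space. The same estimate was later obtained for Crouzeix--Raviart elements \cite{Guan}, and it underlies the solver PASE \cite{PASE}.

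For the WG method of Wang and Ye \cite{WangYe}, the corresponding result is due to Feng, Guan, Xie and Zhou \cite[Theorem 3.1]{FGXZ}. Suppose that $k$ eigenpairs are computed, and let $\bar\lambda_j$ denote the discrete eigenvalues. Let $E_n$ be the energy error of the $i$-th eigenfunction after $n$ steps. For a fixed spectral gap, their theorem gives
\begin{equation}\label{old}
E_n\le\left(\frac{\bar\lambda_i\eta_1^2}{1-\bar\lambda_i/\bar\lambda_{k+1}}+O(\eta_1^4)\right)^nE_0 .
\end{equation}
On convex domains $\eta_1\le CH$, so the scheme has second order in $H$.

This paper improves (\ref{old}) by means of one change in the scheme: earlier corrections stay in the augmented subspace. We call this the cumulative scheme. Let $\eta_j$ be the smallest Aubin--Nitsche constant attainable by adding $j-1$ functions to the coarse space. Assume that the solves are exact and that the $k$-th initial Ritz value is below $\bar\lambda_{k+1}$ by a fixed margin. Theorem \ref{Thm_k} gives, with explicit remainders independent of $n$,
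\begin{equation}\label{new}
E_n\le\big(1+O(\eta_1^2)\big)\prod_{j=1}^n\left(\frac{\bar\lambda_i\eta_j^2}{1-\bar\lambda_i/\bar\lambda_{k+j}}+O(\eta_1^4)\right)E_0 .
\end{equation}
The $j$-th factor thus involves an optimally enriched coarse space and the $j$-th unwanted eigenvalue. The remainder inside the product decays geometrically if the estimate is started at a later step. For nested meshes, and under the same assumptions, we deduce the following.
\begin{itemize}
\item On any Lipschitz polytope, with any bounded, symmetric, uniformly elliptic coefficient, $E_n\le(Cn^{-2/d})^nE_0$. The constant is independent of both mesh sizes. For a convex domain and a Lipschitz coefficient, $E_n\le(C\min\{H^2,n^{-2/d}\})^nE_0$.
\item For the Laplacian on polygons, second order does not require convexity. For example, $J$ reentrant corners of angle $3\pi/2$ give $E_n\le C^nH^{2n-2J/3}E_0$. If $J\ge2$, $k=1$ and $H$ is small, the original scheme has initial functions with $E_n\ge c^nH^{4n/3}E_0$. A change of the scheme is therefore necessary.
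\end{itemize}
We also treat a single, possibly interior, simple eigenvalue when $\eta_1$ is small, and we give a matrix example on the sharpness of (\ref{new}).

Keeping all corrections is a classical idea. The cumulative scheme is a block generalized Davidson iteration \cite{MorganScott}, or a residual Arnoldi iteration \cite{LeeStewart}, started from the coarse space. Estimates of conjugate gradient type for the Davidson iteration go back to Ovtchinnikov \cite{Ovt}, and our complementary bound (\ref{cheb}) is of that kind. For Krylov methods for linear equations, superlinear estimates in terms of singular values were proved by Winther \cite{Winther}, Moret \cite{Moret} and Blechta \cite{Blechta}. We take from \cite{Moret} the idea of bounding the error by a determinant and the determinant by singular values. These results do not apply directly here, since the coarse space is not invariant and the augmented subspaces are not Krylov spaces. The main new step is Lemma \ref{Lem_core}, which identifies the error with a minor of a matrix built in the orthogonal complement of the coarse space.

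Section \ref{Sec2} describes the WG discretization and estimates the numbers $\eta_j$. Section \ref{Sec3} presents the schemes and their error estimates. Section \ref{Sec4} derives the explicit rates and the lower bound for the original scheme. Some remarks close the paper.

\section{Discretization by WG finite element method}\label{Sec2}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron. Let $A\in[L^\infty(\Omega)]^{d\times d}$ be symmetric and uniformly positive definite. We consider
\[
-\nabla\cdot(A\nabla u)=\lambda u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\]
We write $\|\cdot\|_0$ for the $L^2$ norm and $|\cdot|_1$ for the $H^1$ seminorm. Let $\mathcal T_H$ and its refinement $\mathcal T_h$ be conforming, shape-regular, quasi-uniform simplicial meshes with $h\le H\le1$. Generic constants $C,c>0$ are independent of $h$, $H$ and the iteration number.

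We use the discretization of \cite{FGXZ,WangYe}. Fix $m\ge0$. The space $V_h$ consists of pairs $v=\{v_0,v_b\}$. The function $v_0$ has degree at most $m$ on each element. The function $v_b$ has degree at most $m'\in\{m,m+1\}$ on each face and vanishes on $\partial\Omega$. Let $\Sigma(K)$ be the Raviart--Thomas space $RT_m(K)$ if $m'=m$, and $[\mathcal P_{m+1}(K)]^d$ otherwise. The weak gradient $\nabla_wv|_K\in\Sigma(K)$ is given by
\begin{equation}\label{wgrad}
(\nabla_wv,\mathbf q)_K=-(v_0,\nabla\cdot\mathbf q)_K+\langle v_b,\mathbf q\cdot\mathbf n\rangle_{\partial K},\qquad\forall\mathbf q\in\Sigma(K).
\end{equation}
Let $Q_h=\{Q_0,Q_b\}$ and $\mathbb Q_h$ be the local $L^2$ projections onto $V_h$ and onto the spaces $\Sigma(K)$. Integration by parts in (\ref{wgrad}) gives
\begin{equation}\label{commute}
\nabla_wQ_h\psi=\mathbb Q_h\nabla\psi,\qquad\forall\psi\in H_0^1(\Omega).
\end{equation}

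Set $a_h(v,w)=(A\nabla_wv,\nabla_ww)$ and $b_h(v,w)=(v_0,w_0)$. These forms induce a norm $\|\cdot\|_a$ and a seminorm $\|\cdot\|_b$ on $V_h$. Orthogonality, angles and operator norms in $V_h$ refer to $a_h$. Define the self-adjoint, positive semidefinite operator $T$ by
\[
a_h(Tv,w)=b_h(v,w),\qquad\forall v,w\in V_h .
\]
Then $\|v\|_b=\|T^{1/2}v\|_a$. Let $\bar\mu_1\ge\bar\mu_2\ge\cdots\ge0$ be the eigenvalues of $T$, with orthonormal eigenfunctions $\bar u_j$. The WG eigenpairs are $(\bar\lambda_j,\bar u_j)$, where $\bar\lambda_j=1/\bar\mu_j$. Finite lists of eigenvalues of semidefinite operators are continued by zeros.

Let $W_H\subset H_0^1(\Omega)$ be the linear finite element space on $\mathcal T_H$. The coarse space is $W=Q_hW_H\subset V_h$, which equals $W_H$ when $m\ge1$. By (\ref{commute}), $\nabla_wQ_hw_H=\nabla w_H$ for $w_H\in W_H$. We define the \emph{widths} of $W$ by
\begin{equation}\label{widths}
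\eta_j=\min_{\substack{Z\subset V_h\\ \dim Z<j}}\ \max_{\substack{v\perp W+Z\\ \|v\|_a\le1}}\|v\|_b,\qquad j=1,2,\ldots .
\end{equation}
By the min-max principle, $\eta_1^2\ge\eta_2^2\ge\cdots$ are the eigenvalues of the compression of $T$ to $W^\perp$. By duality, $\eta_1$ is the quantity $\eta_a(W_H)$ of \cite{FGXZ}.

To estimate the widths we need a right inverse of $Q_h$. Its construction by averaging and bubble functions is standard; compare \cite{ErnZanotti}.

\begin{lemma}\label{Lem_J}
There is a linear map $\mathcal J:V_h\to H_0^1(\Omega)$ with $Q_h\mathcal Jv=v$ and $|\mathcal Jv|_1\le C\|v\|_a$.
\end{lemma}
\begin{proof}
We use the norm inequality stated in \cite[Lemma 4.1]{FGXZ},
\[
\|v\|_{1,h}^2:=\sum_K\big(\|\nabla v_0\|_{0,K}^2+h_K^{-1}\|v_0-v_b\|_{0,\partial K}^2\big)\le C\|v\|_a^2 .
\]
Nodal averaging of $v_0$ gives a piecewise polynomial $\psi\in H_0^1(\Omega)$ of degree $\max\{m,1\}$ such that \cite[Theorem 2.1]{KP}
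\[
\sum_Kh_K^{-2}\|v_0-\psi\|_{0,K}^2\le C\sum_eh_e^{-1}\|[v_0]\|_{0,e}^2\le C\|v\|_{1,h}^2 .
\]
Here $[v_0]$ is the jump on an interior face and the trace on a boundary face. By inverse inequalities, $|\psi|_1^2$ and $\sum_eh_e^{-1}\|v_b-\psi\|_{0,e}^2$ obey the same bound. For each interior face, add to $\psi$ the face bubble times a polynomial of degree $m'$, chosen so that $Q_b\psi=v_b$ there. Then, for each element, add the interior bubble times a polynomial of degree $m$, chosen so that $Q_0\psi=v_0$. By scaling, these corrections have $H^1$ seminorm at most $C\|v\|_{1,h}$. The resulting function is $\mathcal Jv$.
\end{proof}

For $f\in L^2(\Omega)$, let $\phi_f\in H_0^1(\Omega)$ solve $-\nabla\cdot(A\nabla\phi_f)=f$. Rates in terms of $H$ will use the following condition.

\medskip\noindent\textbf{Condition (R).} The coefficient $A$ is Lipschitz on each coarse element, with a uniform constant. There are $J\ge0$, exponents $0<\alpha_1\le\cdots\le\alpha_J<1$ and bounded linear functionals $\varphi_1,\ldots,\varphi_J$ on $L^2(\Omega)$, all independent of the meshes, such that
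\[
\inf_{w_H\in W_H}|\phi_f-w_H|_1\le C\Big(H\|f\|_0+\sum_{j=1}^JH^{\alpha_j}|\varphi_j(f)|\Big),\qquad\forall f\in L^2(\Omega).
\]
We put $\alpha_j=1$ for $j>J$.
\medskip

For convex $\Omega$ and Lipschitz $A$, $H^2$ regularity gives (R) with $J=0$. Now let $A=I$, and let $\Omega$ be a polygon with reentrant angles $\pi/\alpha_1\ge\cdots\ge\pi/\alpha_J$, so that $\alpha_1>1/2$. Then \cite[Chapter 4]{Grisvard}
\[
\phi_f=\phi_R+\sum_{j=1}^J\varphi_j(f)S_j,\qquad\|\phi_R\|_{H^2(\Omega)}+\sum_{j=1}^J|\varphi_j(f)|\le C\|f\|_0 .
\]
Here $S_j\in H_0^1(\Omega)$ is a cutoff of $\varrho^{\alpha_j}\sin(\alpha_j\theta)$ in polar coordinates at the $j$-th corner. The supports are disjoint and $\Delta S_j\in L^2(\Omega)$. The nodal interpolation error of $S_j$ in $H^1$ is $O(H^{\alpha_j})$, so (R) holds again.

\begin{theorem}\label{Thm_widths}
For all $j\ge1$ we have $\eta_j^2\le\bar\mu_j\le Cj^{-2/d}$. Under Condition (R) we also have $\eta_j\le CH^{\alpha_j}$.
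\end{theorem}
\begin{proof}
Interlacing gives $\eta_j^2\le\bar\mu_j$. For $v\in V_h$ put $\psi=\mathcal Jv$, so that $\|v\|_b=\|Q_0\psi\|_0\le\|\psi\|_0$. Require $\psi$ to be $L^2$-orthogonal to the first $j-1$ Dirichlet eigenfunctions of $-\Delta$. These are $j-1$ linear conditions on $v$. Under them, Weyl's law gives $\|\psi\|_0\le Cj^{-1/d}|\psi|_1\le Cj^{-1/d}\|v\|_a$. This proves the first assertion.

Next assume (R), and let $v\perp W$. For $w_H\in W_H$, (\ref{commute}) gives $0=a_h(Q_hw_H,v)=(A\nabla w_H,\mathbb Q_h\nabla\psi)$. Hence
\[
|(A\nabla w_H,\nabla\psi)|=|((I-\mathbb Q_h)A\nabla w_H,\nabla\psi)|\le Ch|w_H|_1|\psi|_1 .
\]
Let $w_H$ be the best approximation of $\phi_\psi$ in $|\cdot|_1$. Then $|w_H|_1\le C\|\psi\|_0$, and
\[
\|\psi\|_0^2=(A\nabla(\phi_\psi-w_H),\nabla\psi)+(A\nabla w_H,\nabla\psi)
\le C\Big(H\|\psi\|_0+\sum_{l=1}^JH^{\alpha_l}|\varphi_l(\psi)|\Big)|\psi|_1 .
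\]
Imposing $\varphi_l(\mathcal Jv)=0$ for $l\le\min\{j-1,J\}$ yields $\|v\|_b\le CH^{\alpha_j}\|v\|_a$. The second assertion follows from (\ref{widths}).
\end{proof}

\section{Cumulative augmented subspace method and its error estimates}\label{Sec3}
This section uses only that $a_h$ is an inner product on a finite dimensional space and that $b_h$ is symmetric and positive semidefinite. The subspace $W$ is arbitrary.

Algorithm \ref{Alg} computes the eigenpairs with indices in a set $\mathcal I$. We take $\mathcal I=\{1,\ldots,k\}$ for the first $k$ eigenpairs and $\mathcal I=\{i\}$ for one eigenpair. All subproblems are solved exactly. For the first $k$ eigenpairs, the scheme of \cite{FGXZ} is obtained by writing $W$ in place of $V^{(\ell)}$ in Step 4.

\begin{algorithm}[hbt!]
\caption{Cumulative augmented subspace method}\label{Alg}
\begin{enumerate}
\item Let $V^{(0)}$ be the sum of $W$ and the span of the initial functions. Set $\ell=0$.
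\item Compute the Ritz pairs $(\mu_j^{(\ell)},u_j^{(\ell)})\in\mathbb R\times V^{(\ell)}$, $j\in\mathcal I$, of
\[
b_h(u_j^{(\ell)},v)=\mu_j^{(\ell)}a_h(u_j^{(\ell)},v),\qquad\forall v\in V^{(\ell)},
\]
where $\mu_1^{(\ell)}\ge\mu_2^{(\ell)}\ge\cdots$ and the $u_j^{(\ell)}$ are orthonormal.
\item For $j\in\mathcal I$, find $\widehat u_j^{(\ell+1)}\in V_h$ with $a_h(\widehat u_j^{(\ell+1)},v)=b_h(u_j^{(\ell)},v)$ for all $v\in V_h$.
\item Put $V^{(\ell+1)}=V^{(\ell)}+\spn\{\widehat u_j^{(\ell+1)}:j\in\mathcal I\}$. Increase $\ell$ by one and return to Step 2.
\end{enumerate}
\end{algorithm}

Let $U=\spn\{\bar u_j:j\in\mathcal I\}$ and $U^{(\ell)}=\spn\{u_j^{(\ell)}:j\in\mathcal I\}$. Denote by $\Pi$, $F_\ell$ and $P_\ell$ the orthogonal projections onto $U$, $U^{(\ell)}$ and $V^{(\ell)}$. Let $\vartheta_\ell$ be the largest principal angle between $U$ and $U^{(\ell)}$. For a fixed $i\in\mathcal I$ we set
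\[
E_\ell=\|\bar u_i-F_\ell\bar u_i\|_a,\qquad e_\ell=\bar u_i-P_\ell\bar u_i,\qquad
\rho_j^{(\ell)}=(T-\mu_j^{(\ell)})u_j^{(\ell)},\qquad R_\ell^2=\sum_{j\in\mathcal I}\|\rho_j^{(\ell)}\|_a^2 .
\]
The quantity $E_\ell$ is the error measured in \cite{FGXZ}. Both $e_\ell$ and $\rho_j^{(\ell)}$ are orthogonal to $V^{(\ell)}\supset W$.

The numbers $\mu_j^{(\ell)}$ are the eigenvalues of $T^{1/2}P_\ell T^{1/2}$. These operators increase with $\ell$, and $\|T^{1/2}(I-P_\ell)T^{1/2}\|\le\eta_1^2$. Therefore
\begin{equation}\label{weyl}
\bar\mu_j-\eta_1^2\le\mu_j^{(\ell)}\le\mu_j^{(\ell+1)}\le\bar\mu_j .
\end{equation}

The first lemma is the projection estimate of \cite[Lemmas 3.1 and 3.2]{FGXZ}. We include its short proof.

\begin{lemma}\label{Lem_qo}
Suppose that $\mu_j^{(\ell)}\le\mu'$ and $|\bar\mu_i-\mu_j^{(\ell)}|\ge\delta'>0$ for all $j\notin\mathcal I$. Then
\[
E_\ell\le\Big(1+\frac{\mu'\eta_1^2}{\delta'^2}\Big)^{1/2}\|e_\ell\|_a,\qquad
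\|\bar u_i-F_\ell\bar u_i\|_b\le\Big(1+\frac{\mu'}{\delta'}\Big)\eta_1E_\ell .
\]
\end{lemma}
\begin{proof}
The two eigenvalue equations give $(\bar\mu_i-\mu_j^{(\ell)})a_h(\bar u_i,u_j^{(\ell)})=b_h(e_\ell,u_j^{(\ell)})$. The Ritz functions are $b_h$-orthogonal, with $\|u_j^{(\ell)}\|_b^2=\mu_j^{(\ell)}$. Summing over $j\notin\mathcal I$ and using Bessel's inequality, we get
\[
\|(P_\ell-F_\ell)\bar u_i\|_a\le\frac{\sqrt{\mu'}}{\delta'}\|e_\ell\|_b,\qquad
\|(P_\ell-F_\ell)\bar u_i\|_b\le\frac{\mu'}{\delta'}\|e_\ell\|_b .
\]
Now use $\|e_\ell\|_b\le\eta_1\|e_\ell\|_a$ and the orthogonal splitting $\bar u_i-F_\ell\bar u_i=e_\ell+(P_\ell-F_\ell)\bar u_i$.
\end{proof}

The next lemma treats $n$ steps at once. Let $\delta_1\le\delta_2\le\cdots$ be the distances from $\bar\mu_i$ to the eigenvalues of $T$ on $U^\perp$, counted with multiplicity. Define
\begin{equation}\label{gamma}
\gamma_j=\eta_j^2/\delta_j,
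\end{equation}
with $\gamma_j=0$ for $j>\dim U^\perp$. We write $\mathsf s_1\ge\mathsf s_2\ge\cdots$ for singular values and use three facts from \cite[Section 3.3]{HJ}.
\begin{itemize}
\item[(S1)] An $n\times n$ minor of $X$ has modulus at most $\prod_{j\le n}\mathsf s_j(X)$. Also $\mathsf s_j(X+Y)\le\mathsf s_j(X)+\|Y\|$.
\item[(S2)] Horn's inequality holds: $\prod_{j\le l}\mathsf s_j(XY)\le\prod_{j\le l}\mathsf s_j(X)\mathsf s_j(Y)$.
\item[(S3)] Let $(x_j)$, $(y_j)$ be nonnegative and nonincreasing, with $\prod_{j\le l}x_j\le\prod_{j\le l}y_j$ for all $l\le n$. Then $\prod_{j\le n}(x_j+\varepsilon)\le\prod_{j\le n}(y_j+\varepsilon)$ for $\varepsilon\ge0$, because $t\mapsto\ln(e^t+\varepsilon)$ is increasing and convex.
\end{itemize}

\begin{lemma}\label{Lem_core}
Let $\bar\mu_i>0$ and $\delta_1>0$. Suppose that, for all $\ell$, $\vartheta_\ell<\pi/2$ and $|\mu_j^{(\ell)}-\bar\mu_{j'}|\ge\delta>0$ whenever $j\in\mathcal I$, $j'\notin\mathcal I$. Let $x_\ell\in U^{(\ell)}$ be determined by $\Pi x_\ell=\bar u_i$, and put $r_\ell=(I-P_\ell)Tx_\ell$. If $s\ge0$, $n\ge1$ and
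\begin{equation}\label{epscond}
\varepsilon\ge\frac{\sqrt2\,\gamma_1}{\delta}\sum_{\ell=s}^{s+n-1}R_\ell\tan\vartheta_\ell,
\end{equation}
then
\begin{equation}\label{core}
\bar\mu_i\|e_{s+n}\|_a\le\|r_s\|_a\prod_{j=1}^n(\gamma_j+\varepsilon).
\end{equation}
If $\mathcal I=\{1,\ldots,k\}$ and $\varepsilon<1$, the product may be replaced by $2\big(\frac{\gamma_1+2\varepsilon}{4(1-\varepsilon)}\big)^n$.
\end{lemma}
\begin{proof}
After renumbering the steps we may take $s=0$. Write $u=\bar u_i$, $\mu=\bar\mu_i$ and $y_p=u-x_p\in U^\perp$. Let $G$ equal $(\mu-T)^{-1}$ on $U^\perp$ and zero on $U$. It commutes with $T$, and its nonzero singular values are $1/\delta_j$.

\emph{Step 1: the error in terms of the residual.}
The space $U^{(p)}$ is invariant under $P_pT$, so $x_p'=(P_pT-\mu)x_p$ belongs to $U^{(p)}$. We have $(\mu-T)y_p=(T-\mu)x_p=r_p+x_p'$. The left side lies in $U^\perp$, and hence
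\begin{equation}\label{yp}
y_p=Gr_p+Gx_p',\qquad\Pi x_p'=-\Pi r_p .
\end{equation}
Since $r_p\perp U^{(p)}$, we have $\|\Pi r_p\|_a\le\sin\vartheta_p\|r_p\|_a$. Also $\|\Pi x_p'\|_a\ge\cos\vartheta_p\|x_p'\|_a$. Thus $\|x_p'\|_a\le\tan\vartheta_p\|r_p\|_a$.

For $j\in\mathcal I$ we have $(T-\mu_j^{(p)})(I-\Pi)u_j^{(p)}=(I-\Pi)\rho_j^{(p)}$. Expansion in the eigenfunctions of $T$ gives
\[
\|(I-\Pi)u_j^{(p)}\|_b\le\delta^{-1}\|\rho_j^{(p)}\|_b\le\delta^{-1}\eta_1\|\rho_j^{(p)}\|_a .
\]
Expanding $x_p'$ in the $u_j^{(p)}$ and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{rem}
\|Gx_p'\|_b\le\frac{\eta_1}{\delta_1\delta}R_p\tan\vartheta_p\,\|r_p\|_a .
\end{equation}

\emph{Step 2: a determinant identity.}
We may assume $e_n\ne0$. Then $r_p\ne0$ for $p<n$, since otherwise Step 1 gives $y_p=0$ and $u\in V^{(p)}$. Define
\[
z_p=\frac{r_p}{\|r_p\|_a}\quad(0\le p<n),\qquad z_n=\frac{e_n}{\|e_n\|_a}.
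\]
We have $z_q\perp V^{(q)}$ for $q\le n$, and $z_p\in V^{(p+1)}$ for $p<n$. As the spaces are nested, $z_0,\ldots,z_n$ are orthonormal and lie in $W^\perp$.

Define two symmetric matrices with indices $0,\ldots,n$. The first is $B_{pq}=b_h(Gz_p,z_q)$. The second is given by $M_{nn}=B_{nn}$ and
\[
M_{pq}=M_{qp}=\frac{b_h(y_p,z_q)}{\|r_p\|_a},\qquad p\le q,\ p<n .
\]
For these indices $z_q\perp V^{(p)}$, so
\[
b_h(y_p,z_q)=a_h(Tu-Tx_p,z_q)=\mu a_h(u,z_q)-a_h(r_p,z_q).
\]
With $\xi_p=\mu/\|r_p\|_a$ and $\omega_q=a_h(u,z_q)$, this says that
\[
M_{pq}=\xi_p\omega_q\quad(p<q),\qquad M_{pp}=\xi_p\omega_p-1\quad(p<n).
\]
Let $D(\zeta)$ be the minor of $M-\zeta I$ with rows $0,\ldots,n-1$ and columns $1,\ldots,n$. For $1\le p<n$, subtract $\xi_p/\xi_0$ times row $0$ from row $p$. Row $p$ then has the entry $-(1+\zeta)$ in column $p$ and zeros to its right. Expansion along the last column gives
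\begin{equation}\label{det}
D(\zeta)=\kappa(1+\zeta)^{n-1},\qquad\kappa=\xi_0\omega_n=\frac{\mu\|e_n\|_a}{\|r_0\|_a}.
\end{equation}

\emph{Step 3: singular values.}
Define $L:\mathbb R^{n+1}\to V_h$ by $Lt=T^{1/2}\sum_qt_qz_q$. The matrix $L^*L$ is the compression of $T$ to a subspace of $W^\perp$, so $\mathsf s_j(L)\le\eta_j$. Since $B=L^*GL$, (S2) yields
\begin{equation}\label{horn}
\prod_{j\le l}\mathsf s_j(B)\le\prod_{j\le l}\gamma_j,\qquad l\le n .
\end{equation}
By (\ref{yp}), $(M-B)_{pq}=b_h(Gx_p',z_q)/\|r_p\|_a$ for $p\le q$, $p<n$. For every $g\in V_h$,
\[
\sum_qb_h(g,z_q)^2=|L^*T^{1/2}g|^2\le\eta_1^2\|g\|_b^2 .
\]
By (\ref{rem}), row $p$ of the upper triangle of $M-B$ therefore has Euclidean norm at most $\gamma_1\delta^{-1}R_p\tan\vartheta_p$. Passing through the Frobenius norm and using (\ref{epscond}), we find $\|M-B\|\le\varepsilon$. Now (\ref{det}), (S1), (\ref{horn}) and (S3) give
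\[
\kappa=D(0)\le\prod_{j=1}^n(\mathsf s_j(B)+\varepsilon)\le\prod_{j=1}^n(\gamma_j+\varepsilon),
\]
which is (\ref{core}).

\emph{Step 4: the last assertion.}
If $\mathcal I=\{1,\ldots,k\}$, then $G$ and $B$ are positive semidefinite. The eigenvalues $\nu_0,\ldots,\nu_n$ of $M$ thus lie in $[-\varepsilon,\gamma_1+\varepsilon]$. Let $v^0,\ldots,v^n$ be orthonormal eigenvectors of $M$. Up to sign, $D(\nu_j)$ is the $(0,n)$ entry of the adjugate of $M-\nu_jI$. Hence
\[
0<\kappa(1+\nu_j)^{n-1}=|v_0^jv_n^j|\prod_{l\ne j}|\nu_j-\nu_l| ,
\]
and the $\nu_j$ are distinct. Moreover $\sum_j|v_0^jv_n^j|\le1$. For a monic polynomial $\chi$ of degree $n$, Lagrange interpolation gives
\[
1=\sum_{j=0}^n\frac{\chi(\nu_j)}{\prod_{l\ne j}(\nu_j-\nu_l)}\le\frac{\max_j|\chi(\nu_j)|}{\kappa(1-\varepsilon)^{n-1}} .
\]
The monic Chebyshev polynomial of $[-\varepsilon,\gamma_1+\varepsilon]$ has maximum modulus $2((\gamma_1+2\varepsilon)/4)^n$ on this interval. This completes the proof.
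\end{proof}

It remains to bound the sum in (\ref{epscond}). For the first $k$ eigenpairs we assume
\begin{equation}\label{sep}
\delta:=\mu_k^{(0)}-\bar\mu_{k+1}>0 .
\end{equation}
By (\ref{weyl}), this holds for \emph{all} initial functions if $\eta_1^2<\bar\mu_k-\bar\mu_{k+1}$. The next lemma collects classical Rayleigh--Ritz arguments. Its first inequality is the Davis--Kahan tangent theorem \cite{DK}.

\begin{lemma}\label{Lem_trace}
Let $\mathcal I=\{1,\ldots,k\}$, assume (\ref{sep}), and put $\Delta_\ell=\sum_{j\le k}(\bar\mu_j-\mu_j^{(\ell)})$. Then
\begin{equation}\label{trace}
\tan\vartheta_\ell\le\frac{R_\ell}{\delta},\qquad
\delta\Delta_\ell\le R_\ell^2\le\bar\mu_1(\Delta_\ell-\Delta_{\ell+1}),\qquad
\Delta_\ell\le\bar\mu_1\sum_{j\le k}\|\bar u_j-F_\ell\bar u_j\|_a^2 .
\end{equation}
\end{lemma}
\begin{proof}
Suppose $\vartheta=\vartheta_\ell>0$, and take unit principal vectors $x\in U^{(\ell)}$ and $v\in U$ for this angle. Then $x=v\cos\vartheta+w\sin\vartheta$ with a unit vector $w\in U^\perp$. The unit vector $z=v\sin\vartheta-w\cos\vartheta$ is orthogonal to $U^{(\ell)}$, and $w=x\sin\vartheta-z\cos\vartheta$. Therefore
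\[
\bar\mu_{k+1}\sin\vartheta\ge a_h(Tx,w)\ge\mu_k^{(\ell)}\sin\vartheta-R_\ell\cos\vartheta .
\]
With (\ref{weyl}), this gives $\vartheta<\pi/2$ and the first inequality.

The form $\mathfrak a=b_h-\bar\mu_{k+1}a_h$ has exactly $k$ positive eigenvalues. On $U^{(\ell)}$ it is diagonal in the Ritz basis, with entries $d_j=\mu_j^{(\ell)}-\bar\mu_{k+1}\ge\delta$. It is therefore nonpositive on the $\mathfrak a$-orthogonal complement of $U^{(\ell)}$. This means that $\mathfrak a(v,v)\le\sum_{j\le k}\mathfrak a(v,u_j^{(\ell)})^2/d_j$ for all $v$. Sum over $v=\bar u_1,\ldots,\bar u_k$ and use Bessel's inequality:
\[
\sum_{j\le k}(\bar\mu_j-\bar\mu_{k+1})\le\sum_{j\le k}\frac{\|(T-\bar\mu_{k+1})u_j^{(\ell)}\|_a^2}{d_j}
=\sum_{j\le k}\Big(d_j+\frac{\|\rho_j^{(\ell)}\|_a^2}{d_j}\Big).
\]
Hence $\delta\Delta_\ell\le R_\ell^2$.

The vectors $T^{1/2}u_j^{(\ell)}/(\mu_j^{(\ell)})^{1/2}$, $j\le k$, are orthonormal, and $Tu_j^{(\ell)}\in V^{(\ell+1)}$. Ky Fan's maximum principle for $T^{1/2}P_{\ell+1}T^{1/2}$ gives
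\[
\sum_{j\le k}\mu_j^{(\ell+1)}\ge\sum_{j\le k}\frac{\|Tu_j^{(\ell)}\|_a^2}{\mu_j^{(\ell)}}\ge\sum_{j\le k}\mu_j^{(\ell)}+\frac{R_\ell^2}{\bar\mu_1}.
\]
This is the upper bound for $R_\ell^2$. The last inequality in (\ref{trace}) follows from $\sum_{j\le k}\mu_j^{(\ell)}=\operatorname{tr}(F_\ell T)\ge\sum_{j\le k}\bar\mu_j\|F_\ell\bar u_j\|_a^2$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{Thm_k}
Let $\mathcal I=\{1,\ldots,k\}$, fix $i\le k$, and assume (\ref{sep}). The numbers (\ref{gamma}) are then
\[
\gamma_j=\frac{\eta_j^2}{\bar\mu_i-\bar\mu_{k+j}}=\frac{\bar\lambda_i\eta_j^2}{1-\bar\lambda_i/\bar\lambda_{k+j}},\qquad j\le\dim U^\perp .
\]
Define
\[
\Theta_s=\frac{\bar\mu_1\Delta_s}{\delta^2},\qquad\varepsilon_s=\sqrt2\,\gamma_1\Theta_s,\qquad
\beta_s=(1+\Theta_s)^{1/2}\Big(1+\frac{\bar\mu_{k+1}\eta_1^2}{(\bar\mu_i-\bar\mu_{k+1})^2}\Big)^{1/2}.
\]
For all $s\ge0$ and $n\ge1$, Algorithm \ref{Alg} satisfies
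\begin{equation}\label{main}
E_{s+n}\le\beta_s\prod_{j=1}^n(\gamma_j+\varepsilon_s)\,E_s,\qquad
\Theta_s\le\frac{k\bar\mu_1\eta_1^2}{\delta^2}\Big(1-\frac{\delta}{\bar\mu_1}\Big)^s .
\end{equation}
If $\varepsilon_s<1$, then also
\begin{equation}\label{cheb}
E_{s+n}\le2\beta_s\Big(\frac{\gamma_1+2\varepsilon_s}{4(1-\varepsilon_s)}\Big)^nE_s .
\end{equation}
\end{theorem}
\begin{proof}
By (\ref{trace}), $\Delta_{\ell+1}\le(1-\delta/\bar\mu_1)\Delta_\ell$. By (\ref{weyl}), $\Delta_0\le k\eta_1^2$. This proves the bound for $\Theta_s$. Telescoping in (\ref{trace}) gives
\[
\tan^2\vartheta_s\le\frac1\delta\sum_{\ell\ge s}R_\ell\tan\vartheta_\ell\le\frac1{\delta^2}\sum_{\ell\ge s}R_\ell^2\le\Theta_s .
\]
Thus Lemma \ref{Lem_core} applies with $\varepsilon=\varepsilon_s$.

Put $y=\bar u_i-x_s\in U^\perp$. Then $r_s=(I-P_s)(\bar\mu_i-T)y$ and $0\le T\le\bar\mu_i$ on $U^\perp$, so $\|r_s\|_a\le\bar\mu_i\|y\|_a$. Also $E_s=\|(I-F_s)y\|_a\ge\cos\vartheta_s\|y\|_a$. Consequently
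\[
\|r_s\|_a\le\bar\mu_i(1+\Theta_s)^{1/2}E_s .
\]
Insert this into the two bounds of Lemma \ref{Lem_core}. Then apply Lemma \ref{Lem_qo} at step $s+n$, with $\mu'=\bar\mu_{k+1}$ and $\delta'=\bar\mu_i-\bar\mu_{k+1}$. We obtain (\ref{main}) and (\ref{cheb}).
\end{proof}

\begin{remark}
The case $s=0$ of (\ref{main}) is (\ref{new}). For $n=1$ it agrees with (\ref{old}) to leading order. No smallness of $\eta_1$ is needed beyond (\ref{sep}). Lemma \ref{Lem_qo} and the last inequality in (\ref{trace}) transfer the estimates to $\|\cdot\|_b$ and to the eigenvalues.
\end{remark}

\begin{remark}
The proofs use only $W\subset V^{(0)}$ and $V^{(\ell)}+TU^{(\ell)}\subset V^{(\ell+1)}$. So if the block size $k$ cuts a cluster, the theorem can still be applied with $k$ replaced by any $k'\in\{i,\ldots,k\}$ that satisfies (\ref{sep}).
\end{remark}

We turn to one eigenpair, which need not be the smallest. The following is the counterpart of \cite[Theorem 3.2]{FGXZ}.

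\begin{theorem}\label{Thm_1}
Let $\mathcal I=\{i\}$, where $\bar\mu_i>0$ is simple. There are $c_0,C>0$, depending only on upper bounds for $\bar\mu_1$, $1/\bar\mu_i$ and $1/\delta_1$, with the following property. If $\eta_1\le c_0$, then for every initial function and all $s\ge0$, $n\ge1$,
\[
E_0\le C\eta_1,\qquad E_{s+1}\le C\eta_1^2E_s\le\tfrac12E_s,\qquad
E_{s+n}\le C\prod_{j=1}^n\big(\gamma_j+C\eta_1^2E_s^2\big)E_s .
\]
\end{theorem}
\begin{proof}
Take $c_0^2\le\frac12\min\{\delta_1,\bar\mu_i\}$. By (\ref{weyl}) the $i$-th Ritz pair exists, and the separation conditions of Lemmas \ref{Lem_qo} and \ref{Lem_core} hold with $\delta=\delta'=\delta_1/2$ and $\mu'=\bar\mu_1$. We have $\bar\mu_i\|e_\ell\|_a^2=b_h(\bar u_i,e_\ell)\le\bar\mu_i^{1/2}\eta_1\|e_\ell\|_a$. Lemma \ref{Lem_qo} then gives $\sin\vartheta_\ell=E_\ell\le C\eta_1\le1/2$ for small $c_0$. Further,
\[
R_\ell=\|(I-P_\ell)(T-\bar\mu_i)u_i^{(\ell)}\|_a\le\bar\mu_1E_\ell,\qquad\|r_\ell\|_a=R_\ell/\cos\vartheta_\ell\le CE_\ell .
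\]
Lemma \ref{Lem_core} with $n=1$ and Lemma \ref{Lem_qo} yield $E_{s+1}\le C\eta_1^2E_s$, which is at most $E_s/2$ for small $c_0$. Hence $\sum_{\ell\ge s}R_\ell\tan\vartheta_\ell\le CE_s^2$. The same two lemmas now give the last estimate.
\end{proof}

The product of widths cannot be avoided in this general setting, even if each step may use arbitrarily many solves with right-hand sides from the current space.

\begin{theorem}\label{Thm_sharp}
Let $1>t_1\ge\cdots\ge t_n>0$. There are a positive semidefinite $T$ on Euclidean $\mathbb R^{n+2}$ and a subspace $W=V^{(0)}$ with $\mu_1^{(0)}=1$, $\bar\mu_2\le t_1$ and $\eta_j^2\le t_j$ for $j\le n$, such that the following holds for $k=i=1$. Every sequence of subspaces with $V^{(\ell+1)}\subset V^{(\ell)}+TV^{(\ell)}$ satisfies
\[
\operatorname{dist}(\bar u_1,V^{(n)})\ge(1-t_1)\prod_{j=1}^n\frac{\bar\lambda_1t_j}{4}\;E_0>0 .
\]
\end{theorem}
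\begin{proof}
Use coordinates $v_0,\ldots,v_{n+1}$, and let $W$ be the $v_0$-axis. Put $\tau=(t_n/2)^{1/2}$ and
\[
v^\top Tv=(v_0+\tau v_1)^2+\sum_{l=1}^n\frac{t_l}4(v_l+v_{l+1})^2 .
\]
If $v_0=0$ and $v_l+v_{l+1}=0$ for $1\le l<j$, then $|v_1|=|v_j|$ and
\[
v^\top Tv\le\tau^2v_j^2+\frac{t_j}2\sum_{l=j}^n(v_l^2+v_{l+1}^2)\le t_j|v|^2 .
\]
Thus $\eta_j^2\le t_j$. Interlacing gives $\bar\mu_2\le t_1$, and $\bar\mu_1\ge1$.

The matrix $T$ is tridiagonal, irreducible and entrywise nonnegative. So we may take $\bar u_1=(w_0,\ldots,w_{n+1})$ positive. The eigenvalue equation gives $\bar\mu_1w_1\ge\tau w_0$ and $\bar\mu_1w_{j+1}\ge t_jw_j/4$. Its projection onto $W^\perp$ gives $E_0\le\tau w_0/(\bar\mu_1-t_1)$, whence $w_1\ge(1-t_1)E_0$. Every vector of $V^{(n)}$ has last coordinate zero, so the distance is at least $w_{n+1}$. The claim follows.
\end{proof}

In this example $R_0=\tau$, so $\varepsilon_0=O(t_1t_n)$ as $t_1\to0$. For fixed $n$, the upper bound (\ref{main}) is then at most $(1+o(1))\prod_jt_j\,E_0$, and the lower bound is $(1+o(1))4^{-n}\prod_jt_j\,E_0$. For equal $t_j$, the bound (\ref{cheb}) is attained up to a total factor $2+o(1)$.

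\section{Applications to elliptic eigenvalue problems}\label{Sec4}
We return to the WG spaces of Section \ref{Sec2}.

\subsection{Convergence rates of the cumulative scheme}
Fix $\delta_*>0$. The constants below may depend on $\delta_*$, $k$, $\Omega$, $A$, $m$, the mesh regularity and the data in (R).

\begin{theorem}\label{Thm_WG}
Assume the conditions of Theorem \ref{Thm_k} with $\delta\ge\delta_*$, or those of Theorem \ref{Thm_1} with $\bar\mu_i,\delta_1\ge\delta_*$. Then, for all $n\ge1$,
\begin{equation}\label{rate1}
E_n\le\big(C\min\{\eta_1^2,n^{-2/d}\}\big)^nE_0 .
\end{equation}
If Condition (R) also holds, then
\begin{equation}\label{rate2}
E_n\le H^{-\sigma}\big(C\min\{H^2,n^{-2/d}\}\big)^nE_0,\qquad
\sigma=2\sum_{j=1}^J(1-\alpha_j)+2s_*(1-\alpha_1),
\end{equation}
where $s_*=\lceil1/(2\alpha_1)\rceil-1$. In particular, $\sigma=0$ for a convex domain and a Lipschitz coefficient, and $\sigma=2\sum_{j\le J}(1-\alpha_j)\le J$ for the Laplacian on a polygon.
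\end{theorem}
\begin{proof}
By Theorem \ref{Thm_widths}, $\eta_1^2\le\bar\mu_1\le C$. In the case of Theorem \ref{Thm_1}, put $\varepsilon_s=\eta_1^2E_s^2$. In both cases $\gamma_j\le\eta_j^2/\delta_*$, and there is $q\in(0,1)$, independent of the meshes, with
\begin{equation}\label{common}
E_{s+n}\le C^n\prod_{j=1}^n(\eta_j^2+\varepsilon_s)E_s,\qquad\varepsilon_s\le C\eta_1^4q^s .
\end{equation}
Taking $s=0$ gives
\begin{equation}\label{linear}
E_n\le(C\eta_1^2)^nE_0 .
\end{equation}

Next take $s=\lceil\ln n/\ln(1/q)\rceil$. Then $\varepsilon_s\le C/n\le Cj^{-2/d}$ for $j\le n$. If $s\ge n$, then $n$ is bounded in terms of $q$, and (\ref{linear}) implies (\ref{rate1}). Otherwise use (\ref{linear}) for the first $s$ steps and (\ref{common}) for the remaining $n-s$. With Theorem \ref{Thm_widths}, this gives
\[
E_n\le C^n\big((n-s)!\big)^{-2/d}E_0 .
\]
Since $n^s\le C^n$, we have $(n-s)!\ge n!\,n^{-s}\ge(n/C)^n$. This proves (\ref{rate1}).

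For (\ref{rate2}) we need the further bound
\begin{equation}\label{epsfast}
\varepsilon_s\le(C\eta_1^4)^{s+1}.
\end{equation}
For one eigenpair it follows directly from Theorem \ref{Thm_1}. For $k$ eigenpairs, each initial error is at most $\tan\vartheta_0\le\Theta_0^{1/2}\le C\eta_1$. Apply (\ref{linear}) to every $i\le k$ and use the last inequality in (\ref{trace}). We get $\Delta_s\le C\eta_1^2(C\eta_1^2)^{2s}$, and (\ref{epsfast}) follows.

Under (R), Theorem \ref{Thm_widths} and (\ref{epsfast}) give $\varepsilon_{s_*}\le CH^{4\alpha_1(s_*+1)}\le CH^2$. For $n>s_*$, (\ref{linear}) and (\ref{common}) therefore yield
\[
E_n\le C^nH^{2\alpha_1s_*}\prod_{j=1}^{n-s_*}H^{2\alpha_j}\,E_0\le C^nH^{2n-\sigma}E_0 .
\]
For $n\le s_*$ the same final bound follows from (\ref{linear}). Since $H^{-\sigma}\ge1$, combining it with (\ref{rate1}) proves (\ref{rate2}).
\end{proof}

\begin{remark}
By (\ref{rate1}), reducing the error by a factor $\epsilon\to0$ takes $O(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$ steps, uniformly in $h$. For fixed $H$, the bound (\ref{old}) gives $O(\ln(1/\epsilon))$. In (\ref{rate2}) the term $n^{-2/d}$ takes over only when $n>H^{-d}$, whereas the gain on nonconvex polygons appears after a number of steps independent of $H$.
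\end{remark}

\begin{remark}
Second order in $H$ needs little storage. For $\mathcal I=\{1,\ldots,k\}$ and $H<1$, restart from $W+U^{(n)}$ after every $n=\lceil\ln(1/H)\rceil$ steps. A restart preserves the first $k$ Ritz pairs, and hence the bound $\delta\ge\delta_*$. Since $H^{-\sigma}\le e^{\sigma n}$, under (R) each cycle reduces the error by $(CH^2)^n$. At most $k(n+1)$ functions are kept in addition to $W$, if the iteration starts with $k$ of them.
\end{remark}

\subsection{A lower bound for the original scheme}
We finally show that these rates cannot come from a finer analysis of the scheme in \cite{FGXZ}.

\begin{theorem}\label{Thm_lower}
Let $A=I$, $k=1$ and $\bar\mu_1>\bar\mu_2$. For the original update $V^{(\ell+1)}=W+\spn\{Tu_1^{(\ell)}\}$ and every $n\ge1$,
\begin{equation}\label{lower}
\sup E_n/E_0\ge(\bar\lambda_1\eta_2^2)^n\ge(c\eta_2^2)^n .
\end{equation}
The supremum is over the initial functions with $E_0\ne0$ in any neighborhood of $\bar u_1$. Moreover:
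\begin{enumerate}
\item[(a)] if $\mathcal T_H$ has at least two elements and $h/H$ is small enough, then $\eta_2\ge cH$;
\item[(b)] if $\Omega$ is a polygon with $J\ge2$ reentrant corners and $H$ is small enough, then $\eta_2\ge cH^{\alpha_2}$ for all $h\le H$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $u=\bar u_1=\{u_0,u_b\}$ and $\lambda=\bar\lambda_1$. By (\ref{wgrad}), the function $v=\{u_0,0\}$ is orthogonal to $W$. But $a_h(u,v)=\lambda\|u\|_b^2=1$, so $u\notin W$. We may assume $\eta_2>0$ when proving (\ref{lower}).

Let $Y=(W+\spn\{u\})^\perp$, and put $V(y)=W+\spn\{u+y\}$ for $y\in Y$. The largest Ritz value of $T$ on $V(0)$ is $\bar\mu_1$, and it is simple. For small $y$, the first Ritz function of $V(y)$ can therefore be scaled to $x(y)=u+y+w(y)$, where $w(y)\in W$ is smooth and $w(0)=0$. Its Ritz value is $\bar\mu_1+O(\|y\|_a^2)$, because the Rayleigh quotient is stationary at $u$.

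The form $\mathfrak c=a_h-\lambda b_h$ is positive semidefinite with kernel $\spn\{u\}$. It is thus positive definite on $W$. Let $\mathcal Hy$ minimize $\mathfrak c(v,v)$ over $v\in y+W$. Then $\mathcal H$ is linear and $\mathcal Hy$ is $\mathfrak c$-orthogonal to $W$. The Ritz equations give $\mathfrak c(y+w(y),v)=O(\|y\|_a^2)\|v\|_a$ for $v\in W$. Hence
\[
x(y)=u+\mathcal Hy+O(\|y\|_a^2).
\]
Decompose $\lambda Tx(y)$ along $W$, $\spn\{u\}$ and $Y$. The coefficient of $u$ is $1+O(\|y\|_a)$. So the next space is $V(y')$ with
\[
y'=\mathcal Ly+O(\|y\|_a^2),\qquad\mathcal L=\lambda P_YT\mathcal H,
\]
where $P_Y$ is the orthogonal projection onto $Y$. For $y,\tilde y\in Y$,
\[
a_h(\mathcal Ly,\tilde y)=\lambda b_h(\mathcal Hy,\tilde y)=a_h(y,\tilde y)-\mathfrak c(\mathcal Hy,\mathcal H\tilde y).
\]
Thus $\mathcal L$ is self-adjoint, and $a_h(\mathcal Ly,y)\ge a_h(y,y)-\mathfrak c(y,y)=\lambda\|y\|_b^2$. Since $Y$ has codimension one in $W^\perp$, the largest eigenvalue $\nu$ of $\mathcal L$ is at least $\lambda\eta_2^2$.

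Let $y_*$ be a corresponding eigenvector, and start from $u+ty_*$. For each fixed $\ell$, as $t\downarrow0$,
\[
E_\ell=t\nu^\ell\|(I-\Pi)\mathcal Hy_*\|_a+O(t^2).
\]
The norm is nonzero because $P_Y\mathcal Hy_*=y_*$. Hence $E_n/E_0\to\nu^n$. Since $\bar\lambda_1\ge c$ by Theorem \ref{Thm_widths}, this proves (\ref{lower}).

To bound $\eta_2$, suppose that $\Psi\subset H_0^1(\Omega)$ is two dimensional, that $(\nabla\psi,\nabla w_H)=0$ on $\Psi\times W_H$, and that $\|\psi\|_0\ge\tau|\psi|_1$ on $\Psi$. By (\ref{commute}) and the local Poincar\'e inequality,
\[
Q_h\psi\perp W,\qquad\|Q_h\psi\|_a\le|\psi|_1,\qquad\|Q_h\psi\|_b\ge(\tau-Ch)|\psi|_1 .
\]
If $\tau>Ch$, then $Q_h$ is injective on $\Psi$, and the min-max principle gives $\eta_2\ge\tau-Ch$.

For (a), let $\Psi$ be spanned by the interior bubbles of two coarse elements. They are $H^1$-orthogonal to $W_H$ because linear functions are harmonic. Scaling gives $\tau=cH$.

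For (b), let $\phi=t_1S_1+t_2S_2$ with $t\in\mathbb R^2$. Let $\psi$ be the error of the best approximation of $\phi$ from $W_H$ in $|\cdot|_1$. A coarse triangle at the $j$-th corner contains a sector of radius $cH$ and opening at least $c$. For small $H$ we have $|\nabla\phi|=|t_j|\alpha_j\varrho^{\alpha_j-1}$ on this sector, while coarse gradients are constant there. By scaling, $|\psi|_1\ge c|t_j|H^{\alpha_j}$ for $j=1,2$. Hence $|\psi|_1\ge c|t|H^{\alpha_2}$, and these $\psi$ form a two dimensional space. Finally,
\[
|\psi|_1^2=(-\Delta\phi,\psi)\le C|t|\,\|\psi\|_0\le CH^{-\alpha_2}|\psi|_1\|\psi\|_0 .
\]
We may thus take $\tau=cH^{\alpha_2}$. Since $\alpha_2<1$ and $h\le H$, assertion (b) follows.
\end{proof}

For example, a U-shaped polygon has $J=2$ and $\alpha_1=\alpha_2=2/3$. Take $k=1$, $H$ small, and the gap $\bar\mu_1-\bar\mu_2$ bounded below. The worst-case ratio $E_n/E_0$ is then at least $c^nH^{4n/3}$ for the original scheme. It is at most $C^nH^{2n-4/3}$ for the cumulative scheme, with the same number of linear solves.

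\section{Concluding remarks}
Under the initial separation condition, keeping earlier corrections replaces the power of $\eta_1^2$ in the augmented subspace estimate by a product of decreasing widths. For the WG method this gives superlinear convergence, uniformly in the meshes and without elliptic regularity. For the Laplacian it also gives second order in $H$ on nonconvex polygons.

The analysis assumes exact solves, and the cumulative scheme needs additional storage and inner products. The sharpness result of Theorem \ref{Thm_sharp} concerns general matrices. We have not shown that the exponent $2/d$ in (\ref{rate1}) is optimal for a given WG problem.

\end{document}
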